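# Locating an unweighted minisum circle in near-quadratic time, with a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to find a circle minimizing the sum of Euclidean distances to $n$ facilities on the plane. For $L$-bit data and equal weights, a circle whose cost is within $2^{-L}$ of the optimum is found in time $n^2L^{O(1)}$. The same bound holds for arbitrary weights if the radius is fixed. Under the Strong Exponential Time Hypothesis, the exponent 2 cannot be lowered in either case. For variable radius and arbitrary weights we obtain time $n^3L^{O(1)}$.

## 1 Introduction

Brimberg, Juel and Schöbel [4] studied the location of a circle that minimizes the sum of weighted distances to given facilities, following work of Drezner, Steiner and Wesolowsky [6] on measuring roundness. They showed that it suffices to consider circles through two facilities, and derived a procedure with $O(Kn^4)$ steps. The factor $K$ stands for the numerical minimization of a non-convex function, and no bound on it is given. For a fixed radius, which they regarded as the harder case, they proposed branch-and-bound without a time bound.

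Later work treats spheres [15] and other norms, with finite candidate sets in the polyhedral case [3, 13]. For Euclidean distances, Har-Peled [11] obtains relative error $\epsilon$ in time $O(n+\mathrm{poly}(\log n,1/\epsilon))$, which is exponential in the number of correct digits. Closed formulas cannot be expected, since already the Weber problem is not solvable by radicals [1]. The natural question is therefore how the time must grow with $n$ if it is to be polynomial in the precision $L$.

We answer this question for equal weights, and for arbitrary weights when the radius is fixed. The procedures are deterministic. The lower bounds assume the Strong Exponential Time Hypothesis (SETH).

| Problem | Time for error $2^{-L}$ | Exponent of $n$ under SETH |
|---|---|---|
| variable radius, equal weights | $n^2L^{O(1)}$ | exactly 2 |
| fixed radius, equal or arbitrary weights | $n^2L^{O(1)}$ | exactly 2 |
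| variable radius, arbitrary weights | $n^3L^{O(1)}$ | between 2 and 3 |

The first line is the main result. The optimal center lies on one of the $O(n^2)$ edges of the median Voronoi diagram, but an edge may pass close to many facilities and must then be cut into many parts before it can be searched. Counting these parts with Dey's bound for halving lines [5] gives the exponent $7/3$, which the improvement in [16] lowers by an unspecified amount. We need no such bound. Instead we make the second-derivative argument of [4] quantitative: a facility can be close to an optimal center only if enough bisectors pass close to that center. Only a near-quadratic number of parts satisfy this condition.

Section 2 fixes the notation. Section 3 derives the properties of optimal circles with variable radius, and Section 4 turns them into solution procedures. The fixed radius case is treated in Section 5 and the lower bound in Section 6. Section 7 lists what remains open.

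## 2 Notation

Facility $j$ is located at $A_j=(a_j,b_j)$ and has a positive integer weight $w_j$, for $j=1,\dots,n$. The total weight is $N$. For $X=(x,y)$ let $d_j(X)=|X-A_j|$ be the Euclidean distance. The cost of the circle with center $X$ and radius $r$ is

$$f(X,r)=\sum_{j=1}^n w_j\,|d_j(X)-r|.$$

Problem (P) is to minimize $f$ over $X$ and $r$. In problem (Pr) the radius is given. In both cases $f^*$ denotes the infimum.

Let $L\ge\log_2 n$ be a positive integer such that the coordinates, the weights and any given radius are multiples of $2^{-L}$ of absolute value at most $2^L$. To *solve* a problem means to return a circle of cost at most $f^*+2^{-L}$. Higher precision is obtained by increasing $L$. We write $\tilde O(T)$ for $T\cdot L^{O(1)}$ and put $\varepsilon=2^{-L}/100$.

The bisector of $A_p$ and $A_q$ is $B_{pq}$. The circle with center $X$ through $A_p$ has cost $f_p(X)=f(X,d_p(X))$. The facilities are in *general position* if no two share a coordinate, no three are collinear and no four lie on a circle.

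Four known results are used.

**(F1)** If $n\ge5$ and no three facilities are collinear, then (P) has an optimal circle of finite radius through two facilities [4, Lemma 2 and Theorem 1 of the preprint].

**(F2)** In general position, the number of circles through three facilities with exactly $i$ facilities inside is $O(n^2)$, uniformly in $i$ [14].

**(F3)** The graph of the $k$-th largest of $n$ linear functions, no three of whose graphs are concurrent, can be computed with $O((n+V)\log^2n)$ operations, where $V$ is its number of vertices [8].

**(F4)** Consider a polynomial in two variables and a compact set described by $O(1)$ polynomial inequalities, where all degrees and coefficient lengths are $L^{O(1)}$. The minimum on this set, and a minimizer, can be approximated to $O(L)$ binary places in time $\tilde O(1)$ [2].

## 3 Properties of an optimal circle with variable radius

We first remove degeneracies and bound the search region.

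**Lemma 1** *In time $\tilde O(n)$ the facilities, which need not be distinct, can be moved into general position with $O(L)$-bit coordinates, so that $f$ changes by at most $\varepsilon$. There is then an axis-parallel square $\Omega$ of side $2^{O(L)}$ with two properties. Its interior contains all facilities and all centers of circles through three of them. Along each of the two rays of $B_{pq}$ outside $\Omega$, the function $f_p$ varies by at most $\varepsilon$.*

Proof:
Replace $A_j$ by $A_j+\zeta(j,j^2)$. Each degeneracy is the vanishing of a polynomial in $\zeta$ of degree at most four with $O(L)$-bit coefficients. Its leading coefficient is nonzero because the points $(j,j^2)$, $j\ge1$, are in general position. Its nonzero roots therefore have absolute value at least $2^{-O(L)}$, and we can take $\zeta=2^{-cL}$ with a large constant $c$.

Centers of circles through three facilities now have size $2^{O(L)}$. Write a bisector as $X_0+te$, where $X_0$ is the midpoint of its two facilities and $|e|=1$. For $t\ge2\max_j|X_0-A_j|$ we have

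$$0\le d_j(X_0+te)-t-e\cdot(X_0-A_j)\le |X_0-A_j|^2/t .$$

So each $d_j-d_p$ is within $2^{O(L)}/t$ of its limit, and a large enough $\Omega$ has both properties. ◇

For the rest of this section the facilities are in general position, all weights are 1, and $n=2k\ge6$. An optimal circle exists by (F1). As in [4], we use the Laplacian $\Delta d_j=1/d_j$. This identity holds on the whole plane in the sense of distributions, so the minimum principle applies also where a term $-d_j$ is not differentiable.

**Lemma 2** *If $(X^*,r)$ is optimal, then the $k$-th and $(k+1)$-th smallest of the distances $d_j(X^*)$ both equal $r$.*

Proof:
For a given center the best radii are the medians of the distances. Their cost is the sum of the $k$ largest distances minus the sum of the $k$ smallest. If the two middle distances differed at $X^*$, the two groups would be constant nearby. The cost would have a negative Laplacian there, and hence no local minimum. ◇

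The next lemma is the source of the speed-up. Its proof uses the barrier from Hopf's boundary point lemma.

**Lemma 3** *Let $(X^*,r)$ be an optimal circle through $A_p$ and $A_q$. Let $H$ be a closed half-disc with center $X^*$ and radius $\rho\le r/6$, whose diameter lies on $B_{pq}$ and meets no other bisector $B_{pj}$. Suppose that some facility is within distance $\lambda\le r/4$ of every point of $H$. Then*

$$\sum_{j:\;B_{pj}\cap H\neq\emptyset}|A_j-A_p|\;\ge\;\frac{r\rho}{56\lambda}.$$

Proof:
Take $A_p$ as the origin. Let $J$ be the index set of the sum, which contains $q$, and put $\sigma=\sum_{j\in J}|A_j|/r$. For $j\ne p$ let $c_j=\pm1$ be the sign of $d_j-d_p$ at interior points of $H$ close to $X^*$. Define

$$g=\sum_{j\ne p}c_j(d_j-d_p),\qquad e_j=\max\{0,-c_j(d_j-d_p)\},$$

so that $f_p=g+2\sum_j e_j$. On $H$ we have $e_j=0$ for $j\notin J$.

Let $j\in J$. Since $d_j=d_p$ somewhere in $H$, both distances are at least $r-3\rho\ge r/2$ on $H$. The function $c_j(d_j^2-d_p^2)$ is affine, has a gradient of length $2|A_j|$, and is nonnegative on the diameter. If $h$ denotes the distance from $B_{pq}$, it follows that $e_j\le2|A_j|h/r$ on $H$. Therefore

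$$\varphi=g+4\sigma h-f^*$$

is nonnegative on $H$ and vanishes at $X^*$.

The $j$-th term of $g$ has Laplacian $-c_j(d_j-d_p)/(d_jd_p)$, which is at most $4e_j/r^2$ on $H$. For the facility within distance $\lambda$ it is $1/d_p-1/d_j\le-1/(2\lambda)$. Hence

$$\Delta\varphi\le-\beta,\qquad\text{where }\ \beta=\frac1{2\lambda}-\frac{8\sigma\rho}{r^2}.$$

Consider the disc of radius $\rho/2$ in $H$ that touches the diameter at $X^*$, and let $Y$ be its center. On this disc the minimum principle gives

$$\varphi(X)\ge\tfrac\beta4\left(\rho^2/4-|X-Y|^2\right).$$

The point $X^*$ is not a facility. Otherwise $f_p$ on the diameter would be a smooth function minus $|X-X^*|$, with no minimum at $X^*$. So $g$ is smooth at $X^*$. Writing $\partial$ for the derivative at $X^*$ towards $Y$, we obtain $\partial\varphi\ge\beta\rho/4$.

On the other side of $B_{pq}$ we have $f_p=g+2|d_q-d_p|$ near $X^*$, and the gradient of $d_q-d_p$ at $X^*$ has length $|A_q|/r\le\sigma$. Optimality gives $\partial g\le2\sigma$, so $\partial\varphi\le6\sigma$. Together,

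$$\frac{\rho}{8\lambda}\le6\sigma+\frac{2\sigma\rho^2}{r^2}\le7\sigma. \qquad ◇$$

We now show that the sum in Lemma 3 cannot be large in many places. A *view* consists of a facility $A_p$, taken as the origin, and one of the four rotations of the axes by multiples of $90^\circ$. There are $4n$ views. In each we use the projective coordinates

$$u=x/y,\qquad v=1/y .$$

The bisector $B_{pj}$ becomes the line $\ell_j$ with equation $v=2(a_ju+b_j)/|A_j|^2$. Its inverse slope $t_j=|A_j|^2/(2a_j)$ satisfies

$$|t_j|\ge|A_j|/2. \tag{1}$$

We call $\ell_j$ *rising* or *falling* according to the sign of $t_j$. The *level* of a point is the number of lines strictly above it. For $v>0$ this is the number of facilities inside the corresponding circle through $A_p$, and for $v<0$ it is the number outside. By general position, no two lines meet at $v=0$ and no three are concurrent.

A *vertex* is an intersection point $z=(u_z,v_z)$ of two lines. We give it the charge

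$$\chi(z)=\frac1{1+|\mathrm{level}(z)-(k-1)|}.$$

By (F2), all views together have $O(n^2)$ vertices of each level. Consequently

$$\sum_{\text{views}}\sum_z\chi(z)=O(n^2\log n). \tag{2}$$

Let $\gamma$ be the graph of the $k$-th largest of the $n-1$ linear functions of a view. By Lemma 2, the center of an optimal circle through $A_p$ is mapped to $\gamma$ whenever it has $y>0$. The vertices of $\gamma$ have level $k-1$ or $k-2$, so there are $O(n^2)$ of them in all views together.

From each vertex of $\gamma$ draw horizontal segments to the left and right, ending where they next meet $\gamma$ or running to infinity. Together with $\gamma$ they cut the $(u,v)$-plane into trapezoids, possibly unbounded, $O(n^2)$ in total. We keep those that have a left side. These left sides cover $\gamma$ without overlapping.

A trapezoid $\tau$ is *two-sided* if it also has a right side. In that case let $\delta_\tau(v)$ be its width at height $v$. Let $J_\tau$ consist of the lines of its two sides and all lines meeting its interior. No other line crosses either side, so every line of $J_\tau$ runs through the full height of $\tau$.

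The set $J_\tau$ has *equally many rising and falling lines*. Indeed, one side of $\tau$ rises and the other falls. Moreover, the level just inside $\tau$ is the same at both sides: it is $k$ if $\tau$ lies below $\gamma$, and $k-1$ otherwise. As we move from left to right, each rising line increases the level by one and each falling line decreases it by one.

Let $\bar t_j$ be $t_j$ with its absolute value rounded up to a power of two, and put

$$S_\tau=\sum_{j\in J_\tau}|\bar t_j| .$$

If $\tau$ has no right side we put $S_\tau=\delta_\tau=\infty$.

**Lemma 4** *Let $\Lambda=2^{O(L)}$. Summing over the two-sided trapezoids of all views, and integrating over their heights in $(0,\Lambda)$, we have*

$$\sum_\tau\int\min\{S_\tau/\delta_\tau(v),\Lambda\}\,dv=\tilde O(n^2).$$

Proof:
Fix a view and a height $v$ that contains no vertex. Let $\tau$ span this height and have $m$ rising and $m$ falling lines. For $j\in J_\tau$ let $P$ be the point of $\ell_j$ at height $v$. Its level differs from $k-1$ by at most $m$.

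Each of the $m$ lines $\ell_i$ of $J_\tau$ of the opposite kind meets $\ell_j$ within vertical distance

$$\frac{\delta_\tau(v)}{|t_i|+|t_j|}\le\frac{\delta_\tau(v)}{|t_j|}$$

of $P$. So the $m$ vertices on $\ell_j$ nearest to $P$ all lie within this vertical distance. Their levels differ from $k-1$ by at most $2m$, and their total charge is at least $m/(1+2m)\ge1/3$. It follows that

$$\frac{|\bar t_j|}{\delta_\tau(v)}\le6\sum_{z\in\ell_j}\frac{\chi(z)}{|v-v_z|}.$$

At height $v$ a line belongs to at most two trapezoids, and a vertex lies on two lines. Since $t\mapsto\min\{t,\Lambda\}$ is subadditive,

$$\sum_\tau\min\Big\{\frac{S_\tau}{\delta_\tau(v)},\Lambda\Big\}\le4\sum_z\min\Big\{\frac{6\chi(z)}{|v-v_z|},\Lambda\Big\}.$$

As $\chi(z)\ge1/n$, the integral of the term of $z$ over $(0,\Lambda)$ is $O(L\chi(z))$. Now apply (2). ◇

## 4 Solution procedures for a variable radius

Sums of distances are handled by local polynomial expansions, an idea taken from the fast multipole method [10]. The construction works for any facilities and weights, and for any square $\Omega$ of side $2^{O(L)}$ containing the facilities.

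A facility is *near* a square of side $s$ if it is within $4s$ of its center. Starting with $\Omega$, divide a square into four closed quarters whenever it has a near facility and $s>\varepsilon/(10N)$. The resulting tree has depth $O(L)$. A facility is near $O(1)$ squares of each size, so the tree has $O(nL)$ squares. Since the parent of a square has a near facility,

$$\text{every point of a square of side } s \text{ is within } 10s \text{ of a facility.} \tag{3}$$

**Lemma 5** *After preprocessing in time $\tilde O(n)$, integers $c_1,\dots,c_n$ with $\sum_j|c_j|\le2N$ can be maintained so that each of the following takes time $\tilde O(1)$: changing one $c_j$; and producing, for a given leaf $Q$, a polynomial of degree $O(L)$ that is within $\varepsilon$ of $\sum_jc_jd_j$ on $Q$.*

Proof:
If $A_j$ is not near a square with center $Z$, then on that square $d_j=d_j(Z)\sqrt{1+\theta}$, where $\theta$ is a quadratic polynomial with $|\theta|<1/2$. Take $O(L)$ terms of the binomial series and round the coefficients to $O(L^2)$ binary places. This gives a polynomial within $\varepsilon/(2N)$ of $d_j$.

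Assign $j$ to a square if $A_j$ is near all its proper ancestors but not near the square itself. Each $j$ is assigned to $O(L)$ squares. Every square stores the sum of the polynomials of its assigned facilities, multiplied by their $c_j$. A change of $c_j$ affects $O(L)$ sums.

For a leaf we add the sums on the path from the root. A facility is either assigned exactly once on this path or is near the leaf. In the latter case $d_j\le5s\le\varepsilon/(2N)$ on the leaf, and its term may be omitted. ◇

This already gives a guaranteed bound for the search along bisectors in [4].

**Theorem 1** *Problem (P) with arbitrary weights can be solved in time $\tilde O(n^3)$.*

Proof:
Replace each facility by six copies of the same weight, which multiplies $f$ by six, and apply Lemma 1. By (F1) it suffices to minimize $f_p$ on $B_{pq}\cap\Omega$ for all pairs $p,q$. Cut this segment at the other bisectors $B_{pj}$ and at the boundaries of the leaves. On each of the $\tilde O(n)$ parts, $f_p$ has the form $\sum_jc_jd_j$, and at most two coefficients change from one part to the next. Lemma 5 and (F4) treat each part in time $\tilde O(1)$. ◇

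We return to the assumptions of Section 3 and reduce the number of parts. For a trapezoid $\tau$, its *piece* $\pi$ is the set of points $X\in\Omega$ with $|x|\le y$ that are mapped to the left side of $\tau$. If nonempty, it is a segment of a bisector $B_{pq}$. The preimage of $\tau$ in $y>0$ is convex, and its horizontal width at $X\in\pi$ is $\omega(X)=y\,\delta_\tau(1/y)$.

A square of the tree with side $s$ is *active* for $\pi$ if it contains a point $X\in\pi$ such that

**(a)** $X$ is within $100s$ of $A_p$ or of an endpoint of $\pi$, or

**(b)** $5000\,S_\tau\ge y\min\{1,\omega(X)/s\}$.

Activity can be tested in time $\tilde O(1)$, and the parent of an active square is active.

We need one geometric observation. Suppose that (a) fails at $X$ and that $|A_q|<|X|/2$. The angle between $\pi$ and the ray from the origin to $X$ has sine $|A_q|/(2|X|)<1/4$, so it is less than $15^\circ$. Hence $\pi$ makes an angle of more than $30^\circ$ with the horizontal. Put $\mu=\min\{s,\omega(X)\}$. The preimage of $\tau$ contains $X+(\mu,0)$ and the two points of $\pi$ at distance $\mu$ from $X$. Since $\cos75^\circ>1/4$,

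$$\text{the preimage of }\tau\text{ contains a half-disc of radius }\mu/4\text{ with center }X\text{ and diameter on }\pi. \tag{4}$$

**Lemma 6** *If the center $X^*$ of an optimal circle through $A_p$ lies on a piece $\pi$ of a view of $A_p$, then every square containing $X^*$ is active for $\pi$.*

Proof:
We may assume that (a) fails at $X^*$ and that $\tau$ is two-sided. The radius $r=|X^*|$ satisfies $r>100s$ and $r\ge y$. If $|A_q|\ge r/2$, then $S_\tau\ge r/4$ by (1), and (b) holds.

Otherwise take the half-disc (4). No other bisector $B_{pj}$ meets its diameter, and those meeting the half-disc belong to $J_\tau$. By (3), Lemma 3 applies with $\lambda=11s$. Using (1) we get

$$S_\tau\ge\frac12\cdot\frac{r\mu/4}{56\cdot11s}\ge\frac{y\mu}{5000\,s},$$

which is (b). ◇

**Lemma 7** *In all views together there are $\tilde O(n^2)$ pairs consisting of a piece and a square active for it.*

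Proof:
For each pair choose a point $X$ as in the definition. A piece has $O(1)$ squares of each size satisfying (a), which gives $O(n^2L)$ pairs. For the remaining pairs (a) fails, and we distinguish three cases.

(i) $|A_q|\ge|X|/2$.

The line of $\pi$ has distance at least $|X|/4$ from the origin. So the part of $\pi$ within $s$ of $X$ subtends an angle of at least $s/(3|X|)$ at the origin. For a fixed view and square, these parts lie in a common disc of radius $2s$, and the values $|X|$ agree up to a factor of two. The disc subtends an angle $O(s/|X|)$. The angles of different pieces do not overlap, because $\gamma$ is a graph over $u$. There are thus $O(1)$ such pieces for each view and square, and $O(n^2L)$ pairs.

(ii) $|A_q|<|X|/2$ and $\omega(X)\ge s$.

By (4), the preimage of $\tau$ contains a half-disc of radius $s/4$ centered in the square. The trapezoids of a view do not overlap. Again there are $O(1)$ such pieces for each view and square.

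(iii) $|A_q|<|X|/2$ and $\omega(X)<s$.

Here $\tau$ is two-sided, and (b) says that $S_\tau\ge y\,\omega(X)/(5000s)$. The piece extends vertically by at least $50s$ on both sides of $X$, and $y>70s$. The width $\omega$ is affine and nonnegative along $\pi$, so it is at most $2\omega(X)$ at all heights $y'$ with $|y'-y|\le s$. For $v=1/y'$ we obtain

$$\delta_\tau(v)\le\frac{4\omega(X)}{y},\qquad\text{hence}\qquad\frac{S_\tau}{\delta_\tau(v)}\ge\frac{y^2}{20000\,s}.$$

These values of $v$ fill an interval of length at least $2s/y^2$. Choose $\Lambda=2^{O(L)}$ larger than all possible values of $y^2/s$ and $1/s$. Then the interval contributes at least $10^{-4}$ to the integral of $\tau$ in Lemma 4.

For a given piece and size $s$, a height $y'$ is used by $O(1)$ squares, since each of them meets $\pi$ within $2s$ of its point at that height. There are $O(L)$ sizes, so Lemma 4 bounds the number of pairs by $\tilde O(n^2)$. ◇

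The resulting procedure accepts any positive integer weights.

**Step 1.**
Replace facility $j$ by $6w_j$ facilities of weight 1. Apply Lemma 1 and build the tree.

**Step 2.**
For each view compute $\gamma$ by (F3) and the trapezoids by a plane sweep. Walk along $\gamma$ and record for each edge the sum of $\bar t_j$ over the lines above it. Apart from the terms of its two sides, $S_\tau$ is the difference of the records at the right and left sides of $\tau$.

**Step 3.**
Walk along $\gamma$ again. On an edge, $f_p=\sum_jc_jd_j$, where $c_j=-1$ for the $k-1$ lines above, $c_j=1$ for the $k-1$ lines below, and $c_p=c_q=0$. Maintain these coefficients by Lemma 5. For each piece find the active leaves by descending from the root. Minimize the polynomial of each such leaf on its intersection with the piece.

**Step 4.**
Return the best center found, with its radius $d_p(X)$, both rounded to $O(L)$ binary places.

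**Theorem 2** *Problem (P) can be solved in time $\tilde O(N^2)$. In particular, for equal weights it can be solved in time $\tilde O(n^2)$.*

Proof:
After Step 1 there are $6N$ facilities. Steps 2 and 3 take time $\tilde O(N)$ to initialize each view, and $\tilde O(1)$ for each edge, trapezoid and active pair. The time bound follows from Lemma 7.

Let $X^*$ be an optimal center of the modified instance. If $X^*\in\Omega$, it lies on a piece by Lemma 2, and it belongs to a searched segment by Lemma 6. If $X^*\notin\Omega$, it lies on a ray of a bisector along which exactly $k-1$ facilities are inside the circle. The point where this ray leaves $\Omega$ is an endpoint of a piece, so it belongs to a searched segment by (a). Its cost exceeds the optimum by at most $\varepsilon$.

The errors from Lemma 1, Lemma 5, (F4) and the final rounding add up to less than $100\varepsilon$. Equal weights can be scaled to 1 after doubling $L$. ◇

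## 5 A solution procedure for a fixed radius

An optimal circle for (Pr) may avoid all facilities [4], so two-dimensional regions must be searched. Their number, however, is near-quadratic for all weights.

**Theorem 3** *Problem (Pr) with arbitrary weights can be solved in time $\tilde O(n^2)$.*

Proof:
Merge coincident facilities. Let $C_j$ be the circle of radius $r$ about $A_j$, and let $\Omega$ be a square of side $2^{O(L)}$ containing all $C_j$. If $X\notin\Omega$ and $X'$ is the nearest point of $\Omega$, then $r\le d_j(X')\le d_j(X)$ for all $j$. So $\Omega$ contains an optimal center.

Build the tree of Section 4. For a leaf $Q$ let $V_Q$ be the number of pairs of circles that meet in $Q$. A plane sweep cuts $Q$ along the circles and along vertical segments into $O(n+V_Q)$ cells with at most four sides, in time $\tilde O(n+V_Q)$. On each cell

$$f(X,r)=\sum_jc_jd_j(X)-r\sum_jc_j,\qquad c_j=\pm w_j,$$

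and adjacent cells differ in at most one coefficient. We initialize the coefficients, visit the cells by depth-first search, and apply Lemma 5 and (F4) to each. There are $O(nL)$ leaves and $\sum_QV_Q=O(n^2)$, so the total time is $\tilde O(n^2)$. ◇

## 6 A lower bound for both problems

SETH [12] asserts that there is no $c<1$ such that, for every fixed $\kappa$, satisfiability of $\kappa$-CNF formulas in $\nu$ variables can be decided in time $O(2^{c\nu})$. Apart from Section 2, the notation of this section is independent of the earlier ones.

We first translate a formula into conditions on a fixed number of linear forms. The variables are split into two halves as in Williams [17]. The resulting problem is a relative of detecting arithmetic progressions, which serves as a source of hardness in [7] and, for geometric problems, in [9]. We claim no novelty for this step and include a proof for completeness.

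For a positive integer $\Gamma$, let $G$ be the set of nonzero integer vectors in $[-\Gamma,\Gamma]^2$.

**Lemma 8** *Fix $\kappa$ and $\eta>0$, and then a sufficiently large $\Gamma$. From a $\kappa$-CNF formula in $\nu$ variables one can obtain an integer $M$ with $2^{\nu/2}\le M=O(2^{(1+\eta)\nu/2})$ and sets $Z_g\subseteq\mathbb Z$ for $g\in G$, with membership decidable in polynomial time, such that the following holds.*

*(i) If the formula is satisfiable, some $X\in[-M,M]^2$ has $g\cdot X\in Z_g$ for all $g$.*

*(ii) Otherwise every $X\in\mathbb R^2$ has $\mathrm{dist}(g\cdot X,Z_g)\ge1/(4\Gamma)$ for some $g$.*

Proof:
Choose an integer $b$ and distinct primes $p_1,\dots,p_\kappa$ with

$$\frac{b+1}{b}\prod_l(1-1/p_l)^{-1}\le1+\eta .$$

Let $P$ be the product of the primes, let $B=2^{b+1}$, and require $\Gamma\ge B^P$. We write integers in base $B$ and call a position *blank* if it is divisible by one of the primes.

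Let $\ell$ be the least multiple of $P$ such that the non-blank positions among $0,\dots,\ell-1$ can hold $\lceil\nu/2\rceil$ bits, at $b$ bits each. Put $M=B^\ell$. Let $U$ consist of the integers in $[0,M)$ whose digits are less than $2^b$ and vanish at blank positions. We store half of the variables in $x\in U$ and the rest in $y\in U$.

For $0\le s<P$ the sum $z=x+B^sy$ involves no carries, so its digits are $z_i=x_i+y_{i-s}$. Thus $z_i=x_i$ if $i-s$ is blank, and $z_{i+s}=y_i$ if $i+s$ is blank.

Consider a clause whose $l$-th variable is stored at position $i_l$. By the Chinese remainder theorem there is an $s$ with $s\equiv i_l \pmod{p_l}$ for its variables in $x$, and $s\equiv-i_l\pmod{p_l}$ for those in $y$. All its variables can then be read from $z$, and we assign the clause to this $s$.

For $g=(1,B^s)$ let $Z_g$ consist of the integers $z\ge0$ from which all clauses assigned to $s$ are read as true. Put $Z_{(1,0)}=Z_{(0,1)}=U$, and $Z_g=\mathbb Z$ for all other $g$. The conditions $g\cdot X\in Z_g$ hold simultaneously exactly when $X$ encodes a satisfying assignment. This proves (i).

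Suppose that all distances in (ii) are less than $1/(4\Gamma)$. Round $X$ to the nearest integer point $X'$. Each integer $g\cdot X'$ has distance less than 1 from $Z_g$ and so belongs to it. Hence the formula is satisfiable. ◇

The lemma will be realized with facilities of weight 1. Facilities close to the circle produce convex piecewise linear functions of the forms $g\cdot X$. Facilities close to the center cancel their average curvature, and what remains records the sets $Z_g$.

**Theorem 4** *Assume SETH and let $\alpha>0$. Then neither (P) nor (Pr) can be solved in time $\tilde O(n^{2-\alpha})$, even for distinct facilities of weight 1 and $L=O(\log n)$.*

Proof:
We may assume $\alpha\le1$. Choose $0<\eta\le1/2$ with $(1+\eta)^2(1-\alpha/2)<1$, and put $m=\lceil2/\eta\rceil+2$. Fix $\kappa$ and apply Lemma 8 with $\Gamma\ge m$. Constants below may depend on $\kappa$ and $\eta$, and $M$ is large. Put

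$$K=[-M,M]^2,\qquad D=\lceil M^{1+\eta}\rceil,\qquad R=M^7,\qquad E=\{\pm(1,0),\pm(0,1)\}.$$

*The smooth part.* Let $\Phi(X)=\sum_{e\in E}|X-De|$. Its Taylor series has rational coefficients and begins with $4D+|X|^2/D$. By symmetry, $\sum_g(g\cdot X)^2=\beta|X|^2$ for a positive integer $\beta$. For $i\le m$ the powers $(g\cdot X)^i$ span the homogeneous polynomials of degree $i$, by Vandermonde's determinant. Expanding to degree $m$, we obtain on $K$

$$\beta D\,\Phi(X)=4\beta D^2+\sum_g\psi_g(g\cdot X)+o(1),\qquad\psi_g(t)=t^2+\sum_{i=3}^mc_{gi}D^{2-i}t^i, \tag{5}$$

with rational constants $c_{gi}$. The remainder is $O(M^{m+1}/D^{m-1})=O(M^{-\eta})$. On the interval $I_g=\{g\cdot X:X\in K\}$ we have $\psi_g''\ge1$ and $|\psi_g'|=O(M)$.

*The piecewise linear part.* At the integers $i\in I_g$ put $h_g(i)=\psi_g(i)$ if $i\in Z_g$, and $h_g(i)=\psi_g(i)+1/4$ otherwise. Interpolate linearly. The second differences of $h_g$ are at least $1/2$. On $I_g$,

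$$h_g(t)-\psi_g(t)\ge\tfrac18\min\{1,\mathrm{dist}(t,Z_g)\},\qquad\text{and }h_g(t)=\psi_g(t)\text{ for }t\in Z_g. \tag{6}$$

To see this, let the integer nearest to $t$ be at distance $\theta\le1/2$. If it lies in $Z_g$, the difference is at least $\theta(1-\theta)/2$. If not, the difference is at least $(1-\theta)/4$.

Put $T=32\Gamma(8|G|+10)$ and $W=T\beta D$. Let $H_g$ interpolate the values $2\lfloor T|g|h_g(i)/4\rfloor$. It is convex, its slopes are even integers of size $O(M)$, and

$$\big|\,2H_g/|g|-Th_g\,\big|\le4\quad\text{on }I_g. \tag{7}$$

Extend $H_g$ with slope $-30W$ to the left of $I_g$ and slope $30W$ to the right. Then

$$H_g(t)=\text{const}+\sum_{i\in I_g\cap\mathbb Z}n_{gi}|t-i|,$$

where the $n_{gi}$, being half the jumps of the slope, are nonnegative integers with sum $30W$.

*The facilities.* For all $g$ and $i$, place $n_{gi}$ facilities at each of the two points

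$$\Big(\frac i{|g|}\pm R\Big)\frac g{|g|}.$$

For each $e\in E$, place $W$ facilities at $De$ and $W$ facilities at $2Re$. Then $M\le n=O(M^{1+\eta})$. For (Pr) the given radius is $R$.

*Distant circles.* Let $C=(X,r)$ satisfy $|X|+|r-R|>M^2$, and put $\delta=\min\{R,|X|+|r-R|\}$. Let $\Sigma$ be the sum of the distances from the four points $Re$ to $C$. We have

$$\big||X-Re|-|X+Re|\big|\ge\frac{2R\,|e\cdot X|}{R+|X|},$$

and so $\Sigma\ge\min\{R,|X|\}$. Also $\Sigma\ge|r-R|-|X|$. Together these give $\Sigma\ge\delta/3$.

Compare $C$ with the circle $(0,R)$. The facilities counted by the $n_{gi}$ contribute $O(WM)$ to $f(0,R)$. At least $30W$ of them lie within $M$ of each point $Re$, so they contribute at least $10W\delta-O(WM)$ to the cost of $C$. Each of the other $8W$ facilities is closer to $C$ than to $(0,R)$ by at most $\delta$. Since $\delta>M^2$, the circle $C$ is worse than $(0,R)$.

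*The remaining circles.* Let $|X|+|r-R|\le M^2$. Up to an error $O(M^4/R)$, a pair of facilities belonging to $(g,i)$ contributes

$$2\max\{|r-R|,\ |g\cdot X-i|/|g|\}.$$

The other facilities contribute $8WR-W\Phi(X)+o(1)$ in total. Hence $f(X,r)\ge F(X)-o(1)$ and $f(X,R)=F(X)+o(1)$, where

$$F(X)=8WR-W\Phi(X)+\sum_g\frac2{|g|}\sum_in_{gi}|g\cdot X-i| .$$

Suppose that $X\notin K$, and let $X'$ be the nearest point of $K$. From $X'$ to $X$, the terms of $g=(1,0)$ and $g=(0,1)$ together increase by at least $60W|X-X'|$. The term $-W\Phi$ decreases by at most $4W|X-X'|$. By convexity, each other term decreases by at most $O(M)|X-X'|$. So $F$ attains its minimum on $K$, and $f^*=\min_KF+o(1)$ for both problems.

By (5) and (7), there is a constant $F_0$, computable from the construction, such that on $K$

$$\Big|F(X)-F_0-T\sum_g(h_g-\psi_g)(g\cdot X)\Big|\le4|G|+o(1).$$

Lemma 8 and (6) now give

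$$\begin{aligned}f^*&\le F_0+4|G|+o(1)&&\text{if the formula is satisfiable,}\\ f^*&\ge F_0+4|G|+10-o(1)&&\text{otherwise.}\end{aligned}$$

Finally, move the facilities by at most $1/n$ to distinct points with $O(\log n)$-bit dyadic coordinates. This changes every cost by at most 1. Solving either problem and evaluating the returned circle to within 1 therefore decides satisfiability.

The construction and the evaluation take time $n\,\nu^{O(1)}$. A procedure with time $\tilde O(n^{2-\alpha})$ would thus decide the formula in time $2^{(1+\eta)^2(1-\alpha/2)\nu}\nu^{O(1)}$. The coefficient of $\nu$ in the exponent is less than 1 and independent of $\kappa$, contrary to SETH. ◇

## 7 Conclusion

A minisum circle for $n$ equally weighted facilities can be computed to $L$ binary places of its cost in time $n^2L^{O(1)}$, and under SETH the exponent 2 is best possible. The same holds for a fixed radius with arbitrary weights. In this sense the fixed radius case is no harder than the variable one, although it has no incidence property.

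For a variable radius and arbitrary weights we have not determined the exponent. Our upper bound is $\tilde O(\min\{N^2,n^3\})$, while the conditional lower bound is quadratic. Other open questions are the exponent for spheres in higher dimensions, and whether the test of Lemma 3 is useful as a fathoming rule in practice. We have not tried to optimize the powers of $L$.
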